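# Optimal Quantum Algorithms for Multivariate Mean Estimation with Limited Quantum Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a quantum computer with $S$ work qubits can estimate the mean of a $d$-dimensional random variable with unknown covariance matrix $\Sigma$. Cornelissen, Hamoudi and Jerbi showed that, with unrestricted memory, the optimal Euclidean error after $n$ queries is $\sqrt{\operatorname{Tr}\Sigma}\cdot\min\{1/\sqrt n,\sqrt d/n\}$ up to polylogarithmic factors. We prove that for every $S\ge C\log n$ the optimal error is
$$\Theta\left(\sqrt{\operatorname{Tr}\Sigma}\cdot\min\left\{\frac1{\sqrt n},\ \frac{d}{n\sqrt{\min\{S,d\}}}\right\}\right),$$
with no logarithmic factor in either direction. Their theorem corresponds to the endpoint $S\ge d$. For smaller $S$, the quantum advantage begins at $n\approx d^2/S$ instead of $n\approx d$.

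The estimator uses a single copy of the oracle register and one qubit for each coordinate being processed. The lower bound allows intermediate measurements, arbitrary adaptivity and unlimited classical memory. Its proof compares a run of the algorithm with a run on a complex-valued perturbation of the input distribution. As applications, we obtain the optimal query–qubit tradeoff for learning a distribution, and we show that a known tradeoff for estimating many expectation values is near-optimal.

## 1 Introduction

A Monte Carlo simulation often serves to estimate many expectations at once, such as the correlations of a spin system or the entries of a gradient. This task is captured by the *multivariate mean estimation problem*: given $n$ runs of a process that outputs a random vector $X\in\mathbb R^d$, compute an estimate $\tilde\mu$ of $\mu=\mathbb E[X]$. Classically, the optimal Euclidean error at constant confidence is of order $\sqrt{\operatorname{Tr}(\Sigma)/n}$, where $\Sigma$ is the covariance matrix of $X$ [LM19].

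A quantum computer that runs the process coherently can do better. Cornelissen, Hamoudi and Jerbi [CHJ22] achieved error $\sqrt{d\operatorname{Tr}\Sigma}\,\log(d/\delta)/n$ with probability $1-\delta$, using $\tilde O(n)$ queries. They also showed that this is near-optimal for $n\ge d$, and that no speed-up exists for $n\le d$.

Their estimator keeps a superposition over a $d$-dimensional grid, which takes about $d\log n$ qubits. This can far exceed the size of the process under study. For instance, a system of $k$ spins fits in $k$ qubits but has about $k^2/2$ pair correlations. One can save qubits by treating the coordinates in groups, at the price of more queries [HWM+22]. It is not clear that this price must be paid, since all the information already acquired about $\mu$ can be stored classically and used to design the next experiment.

We show that the price must be paid, and we determine it up to a constant factor.

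### 1.1 Contributions

We work in the binary oracle model of [CHJ22]. An estimator has one copy of the register on which the oracles act, $S$ further *work qubits*, and unlimited classical memory. Define
$$\varepsilon(n,d,S)=\min\left\{\frac1{\sqrt n},\ \frac{d}{n\sqrt{\min\{S,d\}}}\right\}.$$
Our first result is an estimator for each memory size. It needs no prior information about $\Sigma$.

**Theorem 3.3** (Informal). *For every $1\le s\le d$, there is a quantum estimator with $s+2\log n+O(1)$ work qubits that achieves*
$$\|\tilde\mu-\mu\|_2\le\sqrt{\operatorname{Tr}\Sigma}\cdot\varepsilon(n,d,s)$$
*with probability $1-\delta$, using $O(n\log(1/\delta))$ queries.*

At $s=d$ the error is at most $\sqrt{d\operatorname{Tr}\Sigma}/n$. For this error, Tang [Tan25] improved the cost of [CHJ22] to $O(n\log(d/\delta))$ queries with $O(\log n\log\log n)$ oracle registers, or $O(nd^{1/4}\log(d/\delta))$ queries with $O(1)$ oracle registers. Theorem 3.3 improves on both in Euclidean norm.

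Our main result is that the whole tradeoff is optimal.

**Theorem 4.6** (Informal). *For every estimator with $n$ queries and $S\ge\log n$ work qubits, there is an input with $\operatorname{Tr}\Sigma\le1$ on which $\|\tilde\mu-\mu\|_2\ge\Omega(\varepsilon(n,d,S))$ with probability at least $2/3$.*

For $S\le d$ and $n\ge d^2/S$, this exceeds the lower bound of [CHJ22] by a factor of $\sqrt{d/S}$. The oracle register of the hard input has only $O(\log n)$ qubits, so the bound is not caused by the cost of storing a sample.

Now let $S\ge C\log n$ for a large constant $C$, and take $s=\min\{d,\lfloor S/2\rfloor\}$. The two theorems give the optimal worst-case error at success probability $2/3$, up to constant factors:

| Memory | Queries | Optimal error |
|---|---|---|
| $S\ge d$ | $n\le d$ | $\sqrt{\operatorname{Tr}(\Sigma)/n}$ |
| $S\ge d$ | $n>d$ | $\sqrt{d\operatorname{Tr}\Sigma}/n$ |
| $S<d$ | $n\le d^2/S$ | $\sqrt{\operatorname{Tr}(\Sigma)/n}$ |
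| $S<d$ | $n>d^2/S$ | $d\sqrt{\operatorname{Tr}\Sigma}/(n\sqrt S)$ |

In particular, a computer with polylogarithmically many qubits has no worst-case advantage over classical sampling until $n$ is nearly quadratic in $d$. Section 5 gives consequences for distribution learning and for commuting observables.

### 1.2 Proof overview

**Estimator.** Suppose that $\mu$ is known to within distance $r$. A random orthogonal transformation spreads the residual $\Delta$ evenly over the coordinates, which we split into $d/s$ blocks. For each block $B$, we apply the phase $e^{\mathrm it\langle z,\Delta_B\rangle/2}$ to a superposition over $z\in\{\pm1\}^B$, with $t\approx\sqrt d/r$. Measuring the $s$ qubits a constant number of times is enough to halve $r$.

The variance of $\langle z,X_B\rangle$ is $(s/d)\operatorname{Tr}\Sigma$ on average. We implement the phase at a cost proportional to $t$ times the square root of this quantity, using two counters as the only extra memory. One halving step therefore costs $O(d\sqrt{\operatorname{Tr}\Sigma}/(r\sqrt s))$ queries.

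**Lower bound.** The hard variable takes the values $\pm e_j$ with probabilities $(1\pm\theta_j)/(2d)$, where $\theta\in[-\eta,\eta]^d$ is random. Each value $x$ comes with a hidden random state $g_x$. We cut an algorithm with $q$ qubits into $R\approx d/q$ rounds of $T\approx n/R$ queries, and proceed in three steps.

1. We restart each round with a maximally mixed quantum memory and fresh hidden states. This costs only $O(q)$ in relative entropy, however long the classical transcript is.
2. We replace $\theta$ by $\theta+\xi$, where $\xi$ is independent *complex* noise with a rotation-invariant law. The amplitudes are holomorphic in $\theta$. By subharmonicity, the replacement does not decrease the average log-likelihood of any outcome.
3. The perturbed round is no longer unitary, so its outcome weights must be normalized. We show that this costs $O(1+\eta^2T+\eta^2T^2/d)$.

The resulting process depends only on $\theta+\xi$, so it locates $\theta$ with probability at most $e^{-d}$. A successful algorithm must therefore satisfy $R(q+\eta^2T+\eta^2T^2/d)=\Omega(d)$, which is the tradeoff.

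### 1.3 Related work

Reading a vector from a linear phase goes back to Jordan [Jor05] and underlies [vA21, CHJ22, HWM+22]. The closest tradeoff is that of Huggins et al. [HWM+22, Appendix F]. By grouping, they estimate $d$ bounded observables with $\tilde O(\sqrt{gd}/\epsilon)$ queries and $\tilde O(d/g)$ extra qubits. Their lower bound does not depend on memory. Wada, Yamamoto and Yoshioka [WYY24] use adaptive refinement to reach $O(1)$ qubits per observable. Our estimator uses both grouping and adaptive refinement.

The arctangent phases and the confidence schedule in Section 3 come from the univariate estimator of Kothari and O'Donnell [KO23]. We regard their Grover-type operator as a transducer and implement it by the method of [BY23, BJY24]. Transducers are also applied to mean estimation in [CAG26]. Truncation at a quantile follows [Ham21].

Cutting a computation into rounds is due to Borodin and Cook [BC82], and replacing the memory by a maximally mixed state to [Aar05, KŠW07]. Time–space lower bounds of this kind usually count classical and quantum memory together [BHK26, HHL26], a distinction raised in [Aar21]. That approach gives nothing here, since the output alone has $\Omega(d)$ bits and may be stored for free. Other restricted models bound the length of coherent blocks [AGK26], or provide only copies of a state [CGY24].

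Hiding a random state from classical advice is an idea of Aaronson and Kuperberg [AK07]. The Fourier registers in Sections 4.3 and 4.5 follow Zhandry's recording method [Zha19].

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathrm i$ for the imaginary unit, and $\log$ for the binary logarithm. Relative entropy $D(P\|Q)$ is measured in nats. All constants, including those hidden by asymptotic notation, are universal.

### 2.2 Input model

**Definition 2.1** (Quantum experiment and binary oracle, [CHJ22]). Let $\Omega$ and $E\subset\mathbb R^d$ be known finite sets, each containing $0$. A probability distribution $\mathbb P$ on $\Omega$ and a function $X:\Omega\to E$ are accessed through unitaries satisfying
$$U_{\mathbb P}|0\rangle=\sum_{\omega}\sqrt{\mathbb P(\omega)}\,|\omega\rangle,\qquad \mathcal B_X|\omega\rangle|0\rangle=|\omega\rangle|X(\omega)\rangle .$$
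They act on the *oracle register* $\mathcal H_\Omega\otimes\mathcal H_E$, whose basis is indexed by $\Omega\times E$. A *query* applies one of them or its inverse, possibly controlled. A query to $U_{\mathbb P}$ is called a *quantum experiment*.

**Definition 2.2** (Estimator with $S$ work qubits). The quantum memory consists of one oracle register and $S$ qubits, in a fixed initial state. Before the first query and after each query, the estimator applies an arbitrary quantum instrument with finitely many outcomes to this memory. The outcome is appended to a classical *transcript* of unlimited length. Every operation, and the output, may depend on the transcript so far.

Instruments include unitaries, measurements, resets and coin flips. As usual in query complexity, they are free.

### 2.3 Algorithmic tools

In the next two statements, $W$ is a known real function of $X$.

**Proposition 2.3** (Quantile estimator, [Ham21, Theorem 3.4]). *There is a constant $c_Q>0$ such that, given $p\in(0,1)$, one can find with probability $19/20$ a number $b$ satisfying $\Pr[W>b]\le p$ and $\Pr[W\ge b]\ge c_Qp$. This takes $O(1/\sqrt p)$ queries.*

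That algorithm is a sequence of amplitude amplifications against a classically stored threshold, so it uses $O(1)$ work qubits.

**Proposition 2.4** (Amplitude estimation, [BHMT02]). *If $0\le W\le1$, one can find with probability $19/20$ a number $\tilde a\ge0$ satisfying $|\tilde a-\sqrt{\mathbb EW}|\le1/n$. This takes $O(n)$ queries and $\log n+O(1)$ work qubits.*

Given $k$ points in $\mathbb R^d$, consider the smallest ball that is centered at one of them and contains more than half of them. We call its center their *median*.

**Lemma 2.5** (Median trick, [NY83]). *Suppose that $k$ independent estimates each lie within distance $r$ of a point with probability at least $3/4$. Then their median lies within $3r$ of that point with probability at least $1-e^{-k/8}$.*

*Proof.* By Hoeffding's inequality, more than half of the estimates are accurate with the stated probability. The smallest ball then has radius at most $2r$ and contains an accurate estimate. ∎

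## 3 Mean estimation with limited quantum memory

### 3.1 Directional mean oracle

We first encode a mean into a phase, using one oracle register and two counters.

**Lemma 3.1** (Directional mean oracle). *Let $(H_z)_z$ be a finite family of known real functions of $X$, and let $M,J\ge1$ be integers. With $O(J)$ queries, one can implement a unitary $\sum_z|z\rangle\langle z|\otimes\mathcal U_z$, where $\mathcal U_z$ acts on $\mathbb C^{J+1}\otimes\mathbb C^M\otimes\mathcal H_\Omega$ and*
$$\left\|\mathcal U_z|\vec0\rangle-e^{2\mathrm iM\arctan\mathbb E[H_z]}|\vec0\rangle\right\|\le2\sqrt{\frac{M(1+\mathbb E[H_z^2])}{J}} .$$

*Proof.* Fix $z$ and view $H=H_z$ as a diagonal operator on $\mathcal H_\Omega$. Let $\psi=U_{\mathbb P}|0\rangle$, $\Pi=\psi\psi^\dagger$ and $\nu=\mathbb E[H]$. Then $H\psi=\nu\psi+w$, where $w\perp\psi$ and $\|w\|^2\le\mathbb E[H^2]$. The unitary
$$G=(2\Pi-I)(I+\mathrm iH)(I-\mathrm iH)^{-1}$$
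maps $(I-\mathrm iH)\psi=(1-\mathrm i\nu)\psi-\mathrm iw$ to $(1+\mathrm i\nu)\psi-\mathrm iw$. Dividing by $1-\mathrm i\nu$ gives
$$G(\psi+v)=e^{\mathrm i\alpha}\psi+v,\qquad \alpha=2\arctan\nu,\qquad v=\frac{-\mathrm iw}{1-\mathrm i\nu}.$$

Let $\mathrm{Inc}$ be the cyclic increment on $\mathbb C^M$, and set $V=(\mathrm{Inc}\otimes\Pi+I\otimes(I-\Pi))(I\otimes G)$. Define
$$\chi=|0\rangle\psi,\qquad u=\sum_{\ell=1}^{M-1}e^{\mathrm i\ell\alpha}|\ell\rangle\psi+\sum_{\ell=0}^{M-1}e^{\mathrm i\ell\alpha}|\ell\rangle v .$$
Then $u\perp\chi$, $\|u\|^2\le M(1+\mathbb E[H^2])$, and $V(\chi+u)=e^{\mathrm iM\alpha}\chi+u$.

The circuit $\mathcal U_z$ first prepares $J^{-1/2}\sum_{k=1}^J|k\rangle\chi$. For $k=1,\dots,J$, it exchanges the two vectors $|k\rangle\chi$ and $|0\rangle\chi$, applies $V$ controlled on the first counter being $0$, and exchanges the two vectors again. Finally it undoes the preparation.

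Suppose that we add $J^{-1/2}|0\rangle u$ to the prepared state. Then step $k$ multiplies the term $|k\rangle\chi$ by exactly $e^{\mathrm iM\alpha}$ and restores the added vector. Removing that vector at both ends gives an error of at most $2\|u\|/\sqrt J$.

Each step consists of $O(1)$ operators of the form $U_{\mathbb P}AU_{\mathbb P}^\dagger$ or $\mathcal B_X^\dagger A\mathcal B_X$, with $A$ known. In the second case $A$ is diagonal, so $\mathcal H_E$ returns to $|0\rangle$. ∎

### 3.2 Refining an estimate

In this subsection $s\le d$ are powers of two, and $Y$ is a known $\mathbb R^d$-valued function of $X$.

> **Algorithm 1.** $\mathsf{Refine}_s(Y,\sigma,m,r)$
>
> 1. Set $\gamma=1/12$, $t=\gamma\sqrt d/r$, $M=\lceil\sigma\sqrt s/r\rceil$, $J=M/\gamma^6$ and $\lambda=t/(4M)$.
> 2. Let $O$ be the orthogonal Walsh–Hadamard matrix with its columns multiplied by independent random signs. Set $Z=O(Y-m)$, and split $[d]$ into blocks of size $s$.
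> 3. For each block $B$, repeat $\gamma^{-6}$ times:
>    - Prepare the uniform superposition over $z\in\{\pm1\}^B$.
>    - Apply Lemma 3.1 with $H_z=\lambda\langle z,Z_B\rangle$.
>    - Measure $\mathrm i|{+1}\rangle\langle{-1}|-\mathrm i|{-1}\rangle\langle{+1}|$ on each of the $s$ qubits, and reset the memory.
> 4. Let $\bar b_j$ be the average outcome for coordinate $j$. Output $m+O^\top\bar b/t$.

**Proposition 3.2** (Refinement). *Suppose that $\mathbb E\|Y\|^2\le\sigma^2$, $\|\mathbb EY-m\|\le r$ and $0<r\le\sigma/\sqrt d$. Then the output of Algorithm 1 lies within $r/6$ of $\mathbb EY$ with probability at least $3/4$. The algorithm uses $O(\sigma d/(r\sqrt s))$ queries and $s+2\log M+O(1)$ work qubits.*

*Proof.* The costs follow from Lemma 3.1. Note that $M\ge\sqrt{ds}\ge s$.

For fixed $O$, let $\Delta=\mathbb EZ$. We have $\mathbb E\|Z\|^2\le\sigma^2+r^2\le2\sigma^2$. A Rademacher sum of variance $v$ has sixth moment at most $15v^3$. Hence
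$$\mathbb E_O[\Delta_j^6]\le15(r^2/d)^3,\qquad \mathbb E_O\mathbb E_z\langle z,\Delta_B\rangle^6\le15\,\mathbb E_O\|\Delta_B\|^6\le225(sr^2/d)^3. \tag{1}$$

The ideal state for block $B$ is $2^{-s/2}\sum_ze^{\mathrm it\langle z,\Delta_B\rangle/2}|z\rangle|\vec0\rangle$. In this state, the outcome for coordinate $j$ has mean $\sin(t\Delta_j)$. Let $\epsilon_B$ be the distance between the ideal and actual states. By Lemma 3.1 and $|\arctan x-x|\le|x|^3/3$,
$$\epsilon_B^2\le8\gamma^6\left(1+\lambda^2\,\mathbb E\|Z_B\|^2\right)+\tfrac89M^2\lambda^6\,\mathbb E_z\langle z,\Delta_B\rangle^6 .$$
The average of $\lambda^2\mathbb E\|Z_B\|^2$ over the blocks is at most $2\lambda^2\sigma^2s/d\le1$. By (1), the last term has expectation at most $200\gamma^6s^3/(4096M^4)\le\gamma^6$. Thus $\epsilon_B^2$ is at most $17\gamma^6$ on average over $O$ and $B$.

For fixed $O$ and $j\in B$, the variance of $\bar b_j$ is at most $\gamma^6$. Its mean differs from $t\Delta_j$ by at most $2\epsilon_B+|t\Delta_j|^3/6$. Using (1) again,
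$$\frac1d\,\mathbb E\|\bar b-t\Delta\|^2\le\left(1+8\cdot17+\tfrac{15}{18}\right)\gamma^6\le140\gamma^6 .$$
The mean squared error of the output is therefore at most $140\gamma^4r^2\le r^2/144$. Markov's inequality concludes the proof. ∎

### 3.3 Optimal multivariate estimator

It remains to find a suitable scale $\sigma$ and to iterate.

> **Algorithm 2.** $\mathsf{Estimate}_s(X,n)$, for $n\ge\max\{2,d^2/s\}$
>
> 1. Draw one sample $x_0$ of $X$.
> 2. Apply Proposition 2.3 to $\|X-x_0\|$ with $p=1/n^2$, and call the result $b$. If $b=0$, output $x_0$. Otherwise set $Y=(X-x_0)\mathbf 1_{\|X-x_0\|\le b}$.
> 3. Apply Proposition 2.4 to $\|Y\|^2/b^2$, and set $\sigma=b(\tilde a+1/n)$.
> 4. Let $m_0$ be the empirical mean of $20n$ samples of $Y$.
> 5. Set $r_k=2^{-k}\sigma/\sqrt n$. Let $\kappa\ge0$ be the least integer with $r_\kappa\le\sigma d/(n\sqrt s)$.
> 6. For $k=0,\dots,\kappa-1$, let $m_{k+1}$ be the median of $32(\kappa-k)$ runs of $\mathsf{Refine}_s(Y,\sigma,m_k,r_k)$.
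> 7. Output $x_0+m_\kappa$.

**Theorem 3.3** (Optimal multivariate estimator). *Let $1\le s\le d$ and $n\ge2$ be integers, and let $\delta\in(0,1/2)$. There is an estimator with $s+2\log n+O(1)$ work qubits and $O(n\log(1/\delta))$ queries such that, for every $d$-dimensional input,*
$$\|\tilde\mu-\mu\|_2\le\sqrt{\operatorname{Tr}\Sigma}\cdot\varepsilon(n,d,s)$$
*with probability at least $1-\delta$.*

*Proof.* It suffices to achieve a constant times this error, with probability $3/4$ and $O(n)$ queries. We can then multiply $n$ by a constant and apply Lemma 2.5. Round $d$ up and $s$ down to powers of two. If $n<d^2/s$, the empirical mean of $n$ samples suffices. Otherwise we run Algorithm 2.

Let $v=\mathbb E\|X-x_0\|^2=\operatorname{Tr}\Sigma+\|x_0-\mu\|^2$. By Markov's inequality, $v\le21\operatorname{Tr}\Sigma$ with probability $19/20$. If step 2 succeeds, Markov's inequality and Cauchy–Schwarz give, respectively,
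$$b\le n\sqrt{v/c_Q},\qquad\|\mu-x_0-\mathbb EY\|\le\sqrt v/n .$$
This also settles the case $b=0$, in which $Y=0$. If step 3 succeeds, then
$$\sqrt{\mathbb E\|Y\|^2}\le\sigma\le\sqrt v+2b/n=O(\sqrt v).$$
Step 4 then gives $\|m_0-\mathbb EY\|\le r_0$ with probability $19/20$.

Since $n\ge d$, all the radii satisfy $r_k\le\sigma/\sqrt d$. By Proposition 3.2 and Lemma 2.5, the bound $\|m_k-\mathbb EY\|\le r_k$ passes from $k$ to $k+1$ except with probability $e^{-4(\kappa-k)}$. These probabilities sum to less than $1/20$. So, with probability at least $3/4$, the final error is at most
$$r_\kappa+\sqrt v/n=O\big(d\sqrt{\operatorname{Tr}\Sigma}/(n\sqrt s)\big).$$

By the minimality of $\kappa$, a call to $\mathsf{Refine}$ at stage $k$ has $M\le n$ and makes $O(n2^{k-\kappa})$ queries. The memory bound follows. Step 6 makes $O\big(n\sum_{j\ge1}j2^{-j}\big)=O(n)$ queries, and so do the earlier steps. ∎

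## 4 Lower bounds

We first prove the lower bound for oracles that prepare states with complex amplitudes. Section 4.5 transfers it to the model of Definition 2.1.

### 4.1 Hard inputs

Let $\mathcal X=\{\pm e_1,\dots,\pm e_d\}$. For $\theta\in\mathbb C^d$ with $\|\theta\|_\infty<1$, define
$$p_\theta(\pm e_j)=\frac{1\pm\theta_j}{2d}.$$
For real $\theta$, this is a distribution on $\mathcal X$ with mean $\theta/d$.

Suppose that the query register contains a unit vector $|0\rangle$ and subspaces $\mathcal K_x\cong\mathbb C^K$ for $x\in\mathcal X$, all mutually orthogonal. Let $g=(g_x)_{x\in\mathcal X}$ consist of unit vectors $g_x\in\mathcal K_x$. The notation $\mathbb E_g$ refers to independent uniform unit vectors. For $u,v\in\mathbb C^{\mathcal X}$, set
$$U_g(u,v)=I-\Big(|0\rangle-\sum_xu_x|g_x\rangle\Big)\Big(\langle0|-\sum_xv_x\langle g_x|\Big),\qquad U_{\theta,g}=U_g(\sqrt{p_\theta},\sqrt{p_\theta}),$$
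using principal square roots.

The operator $U_{\theta,g}$ is holomorphic in $\theta$. For real $\theta$, it is the self-inverse unitary that exchanges $|0\rangle$ and $\sum_x\sqrt{p_\theta(x)}|g_x\rangle$. Its controlled version has the same form, with $|0\rangle$ and each $\mathcal K_x$ tensored by the control state $|1\rangle$. Controlled and inverse queries therefore need no separate treatment.

A *$T$-query circuit* starts from a fixed unit vector and interleaves at most $T$ queries with fixed unitaries. Its memory is unrestricted. We write $\Psi(\theta,g)$ for its final vector when the queries are $U_{\theta,g}$. This vector is also defined for complex $\theta$.

Throughout this section, $0<\eta\le1/8$ and $\theta\in[-\eta,\eta]^d$. The coordinates of $\xi\in\mathbb C^d$ are independent and uniform on the complex disc of radius $\eta$ centered at $0$.

### 4.2 Restarting a round

The vector $g$ lies on a product of spheres $S^{2K-1}$, whose Ricci curvature is $2K-2$. The Gromov–Milman inequality [GM83; Led01, Chapter 2] gives, for every set $A$ of measure at least $1/2$ and every $t\ge0$,
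$$\Pr_g[\operatorname{dist}(g,A)>t]\le2e^{-(K-1)t^2}. \tag{2}$$
Here $\operatorname{dist}$ is the geodesic distance on the product.

We use (2) to show that partial knowledge of $g$ cannot make a rare event common. The bound has no additive error term, which matters because we will multiply it by $2^q$.

**Lemma 4.1** (Rare events stay rare). *Let $\Psi$ come from a $T$-query circuit, let $\Pi$ be a projector, and set $f(g)=\Pi\Psi(\theta,g)$. Let $\nu$ be a probability density with respect to the uniform measure, with $\nu\le e^m$ for some $m\ge1$. If $K\ge2^{16}T^3m^2$, then*
$$\mathbb E_{g\sim\nu}\|f(g)\|^2\le16\left(\mathbb E_g\|f(g)\|^2\right)^{1/2}.$$

*Proof.* Let $\gamma^2=\mathbb E_g\|f\|^2$. We may assume $\gamma>0$. We bound the derivatives of $f$ in two ways and take the geometric mean.

The function $f$ is a polynomial of degree at most $2T$ in the real coordinates of $g$. Let $(L_a)_a$ be the rotation generators $y_k\partial_l-y_l\partial_k$, $k<l$, of all the spheres. They are skew-adjoint and do not increase the degree. The sum of their squares is the Laplacian of the product. A spherical harmonic of degree $\ell$ has eigenvalue $-\ell(\ell+2K-2)$, so
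$$\sum_a\mathbb E_g\|L_af\|^2\le2T(2T+2K)\gamma^2\le8TK\gamma^2 .$$
Set $N_k(g)^2=\sum_{a_1,\dots,a_k}\|L_{a_1}\cdots L_{a_k}f(g)\|^2$. Iterating the last bound gives $\mathbb E_g[N_k^2]\le(8TK)^k\gamma^2$. By Markov's inequality, the closed set
$$A=\Big\{g:\ \sum_{k\ge0}N_k(g)^2/(16TK)^k\le4\gamma^2\Big\}$$
has measure at least $1/2$.

Fix any $g$, and let $g^0\in A$ be a nearest point, at distance $r=r(g)$. A shortest geodesic $g(t)$, with $g(0)=g^0$ and $g(1)=g$, rotates each $g^0_x$ in a plane by an angle $tr_x$, where $\sum_xr_x^2=r^2$. Its generator is $\sum_a\alpha_aL_a$ with $\|\alpha\|=r$. The function $F(t)=f(g(t))$ extends to an entire function, and Cauchy–Schwarz gives
$$\|F^{(k)}(0)\|\le r^kN_k(g^0)\le2\gamma\big(4r\sqrt{TK}\big)^k. \tag{3}$$

Along the geodesic, a query has the form $I-\chi(t)\chi(t)^\dagger$, with $\|\chi^{(k)}(t)\|\le\sqrt2\,r^k$ for all $k\ge0$. Its $k$-th derivative thus has norm at most $(4r)^k$. The Leibniz rule gives
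$$\|F^{(k)}(0)\|\le(4Tr)^k. \tag{4}$$
We insert the geometric mean of (3) and (4) into the Taylor series of $F(1)$, and square. This yields
$$\|f(g)\|^2\le2\gamma e^{\beta r(g)},\qquad\beta=8T^{3/4}K^{1/4}.$$

Let $r_0=\sqrt{(m+1)/(K-1)}$. The assumption on $K$ gives $\beta r_0\le1$, and hence $\beta^2\le K-1$. By (2),
$$\Pr_{g\sim\nu}[\beta r>1+t]\le2e^{m-(K-1)(r_0+t/\beta)^2}\le e^{-t^2}.$$
Therefore $\mathbb E_{g\sim\nu}[e^{\beta r}]\le e\big(1+\int_0^\infty e^{t-t^2}dt\big)<8$. ∎

From now on, assume $d\le n$ and set $K=C_Kn^6$ for a sufficiently large integer $C_K$. Consider an algorithm that makes $n$ queries to $U_{\theta,g}$ and has $q$ qubits *in total*, along with an unlimited transcript. Cut it into $R$ rounds of at most $T\le n$ queries, and let $y_r$ be the list of outcomes in round $r$. Write $P_{\theta,g}$ for the law of $(y_1,\dots,y_R)$, and set $P_\theta=\mathbb E_gP_{\theta,g}$.

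A prefix $\tau=(y_1,\dots,y_{r-1})$ determines the procedure followed in round $r$. The *restarted round* runs this procedure on the maximally mixed state of $q$ qubits. For $r=1$ we keep the true initial state instead. By purifying the state and deferring measurements, we obtain a $T$-query circuit with final vector $\Psi^\tau$ and outcome projectors $\Pi_y$. For real or complex $z$, define
$$Q_z(y\mid\tau)=\mathbb E_g\|\Pi_y\Psi^\tau(z,g)\|^2 .$$
In this definition $g$ is uniform, and is not conditioned on $\tau$.

**Lemma 4.2** (Cost of a restart). *If $P_\theta(\tau)>0$, then $D\big(P_\theta(\cdot\mid\tau)\,\|\,Q_\theta(\cdot\mid\tau)\big)\le8q$. For the first round the divergence is zero.*

*Proof.* The claim about the first round holds by definition. For a later round, the posterior density of $g$ is $\nu(g)=P_{\theta,g}(\tau)/P_\theta(\tau)$. The numerator is a sum of squared moduli of polynomials of degree at most $2n$ in $4Kd$ real variables.

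These polynomials, restricted to the product of spheres, lie in a rotation-invariant space of dimension $N\le(4Kd+1)^{2n}$. If $(\phi_k)$ is an orthonormal basis of this space, then $\sum_k|\phi_k(g)|^2$ is rotation invariant and so equals $N$. Each polynomial $\phi$ in the space therefore satisfies $|\phi(g)|^2\le N\,\mathbb E_g|\phi|^2$. It follows that $\nu\le N$.

For large $C_K$, Lemma 4.1 applies with $m=2n\ln(4Kd+1)$. Every state of $q$ qubits is at most $2^q$ times the maximally mixed state in the positive semidefinite order. So, for every set $A$ of outcomes,
$$P_\theta(A\mid\tau)\le2^q\,\mathbb E_{g\sim\nu}\|\Pi_A\Psi^\tau(\theta,g)\|^2\le2^{q+4}\sqrt{Q_\theta(A\mid\tau)} .$$
Apply this to $A_t=\{y:P_\theta(y\mid\tau)>e^tQ_\theta(y\mid\tau)\}$. We obtain $P_\theta(A_t\mid\tau)\le\min\{1,4^{q+4}e^{-t}\}$. Integrating over $t\ge0$ bounds the divergence by $(q+4)\ln4+1\le8q$. ∎

### 4.3 Complex perturbations

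The operator $U_{\theta+\xi,g}$ has norm $1+O(\eta)$, which only gives $\|\Psi\|\le e^{O(\eta T)}$. We need a bound whose exponent is quadratic in $\eta$. It comes from averaging over $\xi$ and over the phases of the vectors $g_x$.

**Lemma 4.3** (Cost of normalization). *There is a constant $C_0$ such that every $T$-query circuit satisfies*
$$\mathbb E_\xi\mathbb E_g\|\Psi(\theta+\xi,g)\|^2\le\exp\left(C_0\Big(1+\eta^2T+\frac{\eta^2T^2}d\Big)\right).$$

*Proof.* Write $p=p_\theta$ and $p'=p_{\theta+\xi}$, and note that $1/(4d)\le p(x)\le1/d$. It suffices to fix $g$ and average over independent uniform phases $g_x\mapsto e^{\mathrm i\phi_x}g_x$.

*Step 1: moving the perturbation to one side.* With queries $U_g(u,v)$, the final vector is a polynomial in $(u,v)$. For $c\in\mathbb Z^{\mathcal X}$, let $\Psi_c(u,v)$ collect its monomials $u^\alpha v^{\alpha'}$ with $\alpha-\alpha'=c$. The substitution $(u_x,v_x)\mapsto(t_xu_x,v_x/t_x)$ multiplies $\Psi_c$ by $t^c=\prod_xt_x^{c_x}$.

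We use this fact first with $t_x=e^{\mathrm i\phi_x}$, together with Parseval's identity. We then use it with $t_x=\sqrt{p'(x)/p(x)}$, which is the meaning of $t$ from here on. The quantity to bound becomes
$$\mathbb E_\xi\sum_c\big\|\Psi_c(\sqrt{p'},\sqrt{p'})\big\|^2=\mathbb E_\xi\sum_c|t^c|^2\|\Phi_c(\xi)\|^2,\qquad\Phi_c(\xi)=\Psi_c\big(\sqrt p,\,p'/\sqrt p\big). \tag{5}$$

Adjoin a register with basis $\{|c\rangle\}$, initially at $c=0$, and shifts $\mathsf{Sh}_x|c\rangle=|c+\mathbf 1_x\rangle$. All vectors below have finite support in $c$. The vector $\Phi(\xi)=\sum_c\Phi_c(\xi)|c\rangle$ is produced by the circuit when each query is replaced by $V+\sum_j\xi_jN_j$, where
$$B=|0\rangle\otimes I-\sum_x\sqrt{p(x)}\,|g_x\rangle\otimes\mathsf{Sh}_x,\qquad V=I-BB^\dagger,$$
$$N_j=B\sum_{x=\pm e_j}\frac{x_j}{2d\sqrt{p(x)}}\,\langle g_x|\otimes\mathsf{Sh}_x^{-1}.$$
Since $B^\dagger B=2I$, the operator $V$ is unitary. Expanding the product of queries gives
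$$\Phi(\xi)=\sum_{k=0}^T\Phi^{(k)}(\xi),\qquad\Phi^{(k)}(\xi)=\sum_{\mathbf j\in[d]^k}\xi_{j_1}\cdots\xi_{j_k}F_{\mathbf j}.$$
Here $F_{\mathbf j}$ is the sum, over all choices of $k$ query positions, of the final vector obtained by using $N_{j_1},\dots,N_{j_k}$ at those positions, in order, and $V$ elsewhere.

*Step 2: averaging over $\xi$.* Set $a=8\eta\le1$ and
$$\Lambda(c)=\sum_x\ln\cosh(ac_x).$$
The variable $Z_x=\ln|p'(x)/p(x)|$ satisfies $|Z_x|\le2\eta$. It has mean zero by the mean value property of harmonic functions. Hence $\mathbb E[e^{hZ_x}]\le\cosh(2\eta h)$ for real $h$. Each of the families $(Z_{e_j})_j$ and $(Z_{-e_j})_j$ is independent. Cauchy–Schwarz between the two families gives
$$\mathbb E_\xi|t^c|^4=\mathbb E_\xi\, e^{2\sum_xc_xZ_x}\le e^{\Lambda(c)/2}.$$

Distinct monomials in $\xi$ are orthogonal. A monomial of degree $2k$ has modulus at most $\eta^{2k}$ and arises from at most $(2k)!$ index tuples. Applying these facts to $\Phi^{(k)}_c\otimes\Phi^{(k)}_c$ gives
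$$\mathbb E_\xi\|\Phi_c^{(k)}\|^4\le(2k)!\,\eta^{4k}\Big(\sum_{\mathbf j}\|F_{\mathbf j,c}\|^2\Big)^2 .$$
We combine the last two displays by Cauchy–Schwarz, using $\sqrt{(2k)!}\le2^kk!$:
$$\mathbb E_\xi\sum_c|t^c|^2\|\Phi^{(k)}_c\|^2\le2^kk!\,\eta^{2k}\sum_{\mathbf j,c}e^{\Lambda(c)/4}\|F_{\mathbf j,c}\|^2. \tag{6}$$

*Step 3: slowly varying weights.* For integers $\kappa\ge1$, define
$$w_\kappa(c)=\kappa\sqrt{\Lambda(c)+\kappa^2}-\kappa^2 .$$
The choice $\kappa=\lfloor\sqrt{\Lambda(c)}\rfloor+1$ satisfies $(\kappa-1)^2\le\Lambda(c)$ and $2w_\kappa(c)\ge2\Lambda(c)/(1+\sqrt2)\ge3\Lambda(c)/4$. Consequently,
$$e^{\Lambda(c)/4}\le\sum_{\kappa\ge1}e^{-(\kappa-1)^2/2}\,e^{2w_\kappa(c)}. \tag{7}$$

Fix $\kappa$. Write $w=w_\kappa$ and $\Delta_xw(c)=w(c+\mathbf 1_x)-w(c)$, and define $\Delta_x\Lambda$ likewise. We have
$$|\Delta_xw|\le\frac{\kappa\,|\Delta_x\Lambda|}{\sqrt{\Lambda+\kappa^2}},\qquad|\Delta_x\Lambda|\le\min\{a,\ a|\tanh(ac_x)|+a^2/2\}.$$
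Since $\tanh^2y\le2\ln\cosh y$ and $p(x)\le1/d$, it follows that for every $c$,
$$|\Delta_xw|\le1,\qquad\Big(\sum_xp(x)(\Delta_xw)^2\Big)^{1/2}\le\beta_\kappa:=\kappa a\sqrt{2/d}+a^2/2. \tag{8}$$

View $w$ as a diagonal operator on the adjoined register. For either choice of sign, the vectors
$$(e^{\pm w}Be^{\mp w}-B)|c\rangle=-\sum_x\sqrt{p(x)}\,\big(e^{\pm\Delta_xw(c)}-1\big)|g_x\rangle|c+\mathbf 1_x\rangle$$
are orthogonal for distinct $c$. By (8), this gives $\|e^{\pm w}Be^{\mp w}-B\|\le2\beta_\kappa$. Since $e^wVe^{-w}=I-(e^wBe^{-w})(e^{-w}Be^w)^\dagger$, we obtain
$$\|e^wVe^{-w}\|\le1+4\sqrt2\,\beta_\kappa+4\beta_\kappa^2\le e^{6\beta_\kappa}. \tag{9}$$
We also have $\|e^wBe^{-w}\|^2\le1+e^2$, and the scalar coefficients in $N_j$ have modulus at most $1/\sqrt d$. The vectors $g_x$ are orthonormal, so every vector $\Theta$ satisfies
$$\sum_j\|e^wN_j\Theta\|^2\le(1+e^2)\frac{2e^2}d\|e^w\Theta\|^2\le\frac{144}d\|e^w\Theta\|^2. \tag{10}$$

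*Step 4: summing up.* The fixed unitaries of the circuit commute with $w_\kappa$, and $w_\kappa(0)=0$. Apply (9) and (10) for each choice of $k$ positions, then use the triangle inequality over these choices:
$$\Big(\sum_{\mathbf j\in[d]^k}\|e^{w_\kappa}F_{\mathbf j}\|^2\Big)^{1/2}\le\binom Tk\Big(\frac{12}{\sqrt d}\Big)^ke^{6\beta_\kappa T}.$$
By (7), the right side of (6) is therefore at most $A\rho^{2k}/k!$, where
$$\rho=\frac{12\sqrt2\,\eta T}{\sqrt d},\qquad A=\sum_{\kappa\ge1}e^{-(\kappa-1)^2/2+12\beta_\kappa T}=e^{O(1+\eta^2T+\eta^2T^2/d)}.$$
The last estimate follows by completing the square in $\kappa$. By the triangle inequality over $k$, the square root of (5) is at most
$$\sqrt A\sum_{k\ge0}\frac{\rho^k}{\sqrt{k!}}\le\sqrt{2A}\,e^{\rho^2}.$$
This proves the lemma. ∎

### 4.4 The query–qubit tradeoff

**Proposition 4.4.** *There are constants $d_0$ and $c_0\in(0,1/8]$ with the following property. Let $d_0\le d\le n$ and $\eta=c_0\sqrt d\,\varepsilon(n,d,q)$. Draw $\theta$ uniformly from $[-\eta,\eta]^d$, and draw $g$ uniformly. Then the output $\tilde\theta$ of any algorithm with $n$ queries to $U_{\theta,g}$ and $q$ qubits in total satisfies*
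$$\Pr\big[\|\tilde\theta-\theta\|_1\le\eta d/20\big]\le1/4 .$$

*Proof.* Take $R=\max\{1,\lfloor c_1d/q\rfloor\}$ for a small constant $c_1$, and $T=\lceil n/R\rceil\le2n/R$. Write $\tau_r=(y_1,\dots,y_{r-1})$ and $Z_z(\tau)=\sum_yQ_z(y\mid\tau)$.

We compare two laws of $(\theta,\xi,y_1,\dots,y_R)$. In both, $\theta$ and $\xi$ are independent with the distributions above.

- Under $\mathbf P$, the transcript has law $P_\theta$ and is independent of $\xi$.
- Under $\mathbf Q$, each $y_r$ is drawn with probability $Q_{\theta+\xi}(y_r\mid\tau_r)/Z_{\theta+\xi}(\tau_r)$.

The denominators vanish only on a null set, since they are squared norms of nonzero holomorphic functions.

*Success is rare under $\mathbf Q$.* Let $z=\theta+\xi$. The pair $(\theta,z)$ has density at most $(2\pi\eta^3)^{-d}$, and each $z_j$ lies in a planar region of area $(4+\pi)\eta^2$. Given $z$, the output is independent of $\theta$. An $\ell_1$-ball of radius $\eta d/20$ has volume at most $(e\eta/10)^d$. Hence
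$$\mathbf Q[\text{success}]\le\left(\frac{(4+\pi)e}{20\pi}\right)^d\le e^{-d}. \tag{11}$$

*The two laws are close.* By the chain rule,
$$D(\mathbf P\|\mathbf Q)=\sum_{r=1}^R\mathbb E_{\mathbf P}\left[\ln\frac{P_\theta(y_r\mid\tau_r)}{Q_\theta(y_r\mid\tau_r)}+\ln\frac{Q_\theta(y_r\mid\tau_r)}{Q_{\theta+\xi}(y_r\mid\tau_r)}+\ln Z_{\theta+\xi}(\tau_r)\right].$$
By Lemma 4.2, the first terms contribute at most $8q(R-1)$ in total. That lemma also shows that $Q_\theta(y_r\mid\tau_r)>0$ almost surely.

For the other terms, fix $\theta$ and the transcript. Under $\mathbf P$ this does not change the law of $\xi$, even though the algorithm is adaptive. The function $\zeta\mapsto Q_{\theta+\zeta\xi}(y\mid\tau)$ is the squared norm of a holomorphic Hilbert-space-valued function on $|\zeta|<2$. Its logarithm is therefore subharmonic. Since $\zeta\xi$ and $\xi$ have the same law for $|\zeta|=1$, we get
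$$\ln Q_\theta(y\mid\tau)\le\mathbb E_\xi\ln Q_{\theta+\xi}(y\mid\tau).$$
So each second term has nonpositive expectation. By Jensen's inequality and Lemma 4.3, each third term has expectation at most $C_0(1+\eta^2T+\eta^2T^2/d)$. Altogether,
$$D(\mathbf P\|\mathbf Q)\le8q(R-1)+C_0\Big(R+2\eta^2n+\frac{4\eta^2n^2}{Rd}\Big).$$

We have $R\ge c_1d/(2\min\{q,d\})$. The choice of $\eta$ then gives $\eta^2n\le c_0^2d$ and $\eta^2n^2/(Rd)\le2c_0^2d/c_1$. Thus
$$D(\mathbf P\|\mathbf Q)\le8c_1d+C_0\big(1+c_1d+2c_0^2d+8c_0^2d/c_1\big).$$
This is at most $d/8$ if we choose $c_1$ small, then $c_0$ small, and $d_0\ge6$ large. On the other hand, data processing and (11) give $D(\mathbf P\|\mathbf Q)\ge d\cdot\mathbf P[\text{success}]-\ln2$. Hence $\mathbf P[\text{success}]\le1/8+(\ln2)/d\le1/4$. ∎

### 4.5 Removing the phases

Definition 2.1 requires nonnegative amplitudes. We show that random labels hide the phases of a sufficiently spread-out state.

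Let $\mathcal A$ be a finite set. For a unit vector $\psi\in\mathbb C^{\mathcal A}$ and a function $h:\mathcal A\to\mathbb Z_K$, define
$$U_{\psi,h}=I-\chi\chi^\dagger,\qquad\chi=|0\rangle-\sum_{a\in\mathcal A}\psi_a|a,h(a)\rangle,$$
where $|0\rangle$ is orthogonal to all the states $|a,\ell\rangle$. Let $|\psi|$ be the vector of moduli of the entries of $\psi$.

**Lemma 4.5** (Random labels hide phases). *Let $h$ be uniform. The output distributions of an $n$-query algorithm on $U_{\psi,h}$ and on $U_{|\psi|,h}$, averaged over $h$, are within total variation distance $6n\sqrt{2n\|\psi\|_\infty^2+1/K}$.*

*Proof.* Purify the algorithm, and keep $h$ in uniform superposition in an extra register. Use the Fourier basis $\{|\rho\rangle:\rho\in\mathbb Z_K^{\mathcal A}\}$ for this register, so that it starts at $\rho=0$. In a suitable Fourier basis $\{|\hat k\rangle\}$ for the label, a query is $I-B_\psi B_\psi^\dagger$, where
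$$B_\psi|\rho\rangle=|0\rangle|\rho\rangle-\frac1{\sqrt K}\sum_{a,k}\psi_a|a,\hat k\rangle|\rho+k\mathbf 1_a\rangle .$$
For a controlled query, $B_\psi$ is tensored with $|1\rangle$. We have $\|B_\psi\|=\sqrt2$. Each of $B_\psi$ and $B_\psi^\dagger$ changes the size of the support of $\rho$ by at most one.

Write $\psi_a=e^{\mathrm i\phi_a}|\psi_a|$. Let $G$ multiply $|\rho\rangle$ by $\prod_{a:\rho_a\ne0}e^{\mathrm i\phi_a}$, and set $B'=GB_{|\psi|}G^\dagger$. The unitary $G$ acts only on the extra register and fixes its initial state. So $B'$ and $B_{|\psi|}$ lead to the same output distribution.

The $(a,k)$ coefficients of $B'|\rho\rangle$ and $B_\psi|\rho\rangle$ have equal moduli, and they coincide when $\rho_a=0$ and $k\neq0$. Moreover, the vectors $(B'-B_\psi)|\rho\rangle$ are orthogonal for distinct $\rho$. On supports of size at most $2n$, the norm of $B'-B_\psi$ is therefore at most
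$$\epsilon=2\sqrt{2n\|\psi\|_\infty^2+1/K}.$$
Before each query, the support has size at most $2n-2$. The identity
$$B'B'^\dagger-B_\psi B_\psi^\dagger=(B'-B_\psi)B'^\dagger+B_\psi(B'-B_\psi)^\dagger$$
shows that the two queries differ by at most $2\sqrt2\,\epsilon$ on such states. Summing over the $n$ queries proves the claim. ∎

**Theorem 4.6** (Lower bound with limited quantum memory). *Let $n\ge2$, $d\ge1$ and $S\ge\log n$. There are sets $\Omega$ and $E\subseteq\{0,\pm e_1,\dots,\pm e_d\}$ of size $n^{O(1)}$, and a fixed function $X:\Omega\to E$, with the following property. For every estimator with $S$ work qubits and at most $n$ quantum experiments, there is an input $U_{\mathbb P}$ on which*
$$\|\tilde\mu-\mu\|_2\ge\Omega\big(\varepsilon(n,d,S)\big)$$
*with probability at least $2/3$. If $d\le n$, the stronger bound $\|\tilde\mu-\mu\|_1\ge\Omega(\sqrt d\,\varepsilon(n,d,S))$ holds. All these inputs satisfy $\operatorname{Tr}\Sigma\le1$.*

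*Proof.* If $d>n$, we use only the first $n$ coordinates, since $\varepsilon(n,d,S)=1/\sqrt n=\varepsilon(n,n,S)$. It thus suffices to prove the $\ell_1$ bound for $d\le n$.

Suppose first that $d\ge d_0$. Let $\mathcal A=\mathcal X\times[K]$ and $\Omega=\{0\}\cup(\mathcal A\times\mathbb Z_K)$. Set $X(0)=0$ and $X(x,k,\ell)=x$. The binary oracle is then a fixed unitary, which we absorb into the instruments. With one more qubit, we may assume that there are exactly $n$ experiments, all controlled. The estimator has $q=S+O(\log n)=O(S)$ qubits in total.

Draw $\theta$ and $g$ as in Proposition 4.4, viewing each $g_x$ as a vector in $\mathbb C^K$. Set $\psi_{x,k}=\sqrt{p_\theta(x)}\,g_{x,k}$. For each fixed $h$, the operator $U_{\psi,h}$ is $U_{\theta,g}$ for the subspaces
$$\mathcal K_x=\operatorname{span}\{|x,k,h(x,k)\rangle:k\in[K]\}.$$
Apply Proposition 4.4 to $\tilde\theta=d\tilde\mu$. It shows that, on these oracles, the event $\|\tilde\mu-\theta/d\|_1\le\eta/20$ has probability at most $1/4$.

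The operator $U_{|\psi|,h}$ is a valid quantum experiment, and under it $X$ has mean $\theta/d$. Since $\mathbb E|g_{x,k}|^4=2/(K(K+1))$, we have
$$\mathbb E_g\|\psi\|_\infty^2\le\big(\mathbb E_g\|\psi\|_4^4\big)^{1/2}\le\sqrt{2/K}.$$
By Lemma 4.5 and Jensen's inequality, passing to $U_{|\psi|,h}$ with uniform $h$ changes the probability of the event by at most $12C_K^{-1/4}\le1/12$. Hence some choice of $(\theta,g,h)$ gives
$$\|\tilde\mu-\mu\|_1>\eta/20=\Omega\big(\sqrt d\,\varepsilon(n,d,S)\big)$$
with probability at least $2/3$.

If $d<d_0$, it suffices to prove an error of $\Omega(1/n)$. Take $\Omega=\{0,\pm e_1\}$, $X(\omega)=\omega$ and $\mathbb P(\pm e_1)=(1\pm\vartheta)/2$, where $\vartheta=k/(Cn)$ and $k\in\{0,\dots,5\}$. Prepare each distribution by a reflection as above. These six unitaries are within $O(1/(Cn))$ of one another. For large $C$, the six output distributions are thus within total variation distance $1/6$ of one another.

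The balls of radius $1/(3Cn)$ around the six means are disjoint, so one of them has probability at most $1/6$ when $k=0$. On the corresponding input, that ball has probability at most $1/3$. ∎

## 5 Applications

In this section, $\epsilon$ is below a small constant, $S\ge C\log(d/\epsilon)$ for a large constant $C$, and the required success probability is $2/3$.

### 5.1 Learning a distribution

Suppose that a unitary prepares $\sum_{j=1}^d\sqrt{p_j}\,|j\rangle|\phi_j\rangle$, where the states $|\phi_j\rangle$ are unknown. With unrestricted memory, $\tilde\Theta(d/\epsilon)$ queries are necessary and sufficient to learn $p$ with $\ell_1$-error $\epsilon$ [vA21].

**Corollary 5.1.** *For $d\ge2$, the query complexity of this task with $S$ work qubits is*
$$\Theta\left(\min\left\{\frac d{\epsilon^2},\ \frac{d^{3/2}}{\epsilon\sqrt{\min\{S,d\}}}\right\}\right).$$

*Proof.* For the upper bound, apply Theorem 3.3 to $X=e_j$ with Euclidean error $\epsilon/\sqrt d$. Section 3 never uses the nonnegativity of the amplitudes.

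For the lower bound, let $n$ be a sufficiently small constant times the displayed minimum. Since $\epsilon$ is small, $n\ge d$. Apply the $\ell_1$ bound of Theorem 4.6 in dimension $\lfloor d/2\rfloor$. An $\ell_1$-approximation of the law of $X$ on $\mathcal X$ gives an equally good $\ell_1$-approximation of its mean. ∎

### 5.2 Estimating expectation values of commuting observables

**Corollary 5.2.** *Let $d$ be a power of two. There are $d$ Pauli-$Z$ strings on $O(\log(d/\epsilon))$ qubits such that estimating all their expectation values to within $\epsilon$, with $S$ work qubits, requires*
$$\Omega\left(\min\left\{\frac1{\epsilon^2},\ \frac d{\epsilon\sqrt{\min\{S,d\}}}\right\}\right)$$
*queries to the state-preparation unitary and its inverse.*

*Proof.* In the input of Theorem 4.6, encode $x=\pm e_j$ by a sign bit and $\log d$ index bits. Let $\mathsf H$ be the orthogonal Walsh–Hadamard matrix. Each coordinate of $\sqrt d\,\mathsf Hx$ is the eigenvalue of a Pauli-$Z$ string on these bits. Estimating all $d$ expectation values to within $\epsilon$ thus gives $\mathsf H\mu$, and hence $\mu$, with Euclidean error at most $\epsilon$. Apply Theorem 4.6 with $n$ equal to a small constant times the displayed minimum. ∎

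Up to logarithmic factors, direct sampling attains the first term and the grouping strategy of [HWM+22] attains the second. The better of these two methods is therefore near-optimal in the worst case, for every memory size in this range.

## 6 Discussion

We have determined the optimal Euclidean error, up to a constant factor, as a function of the dimension, the number of queries and the number of work qubits. The lower bound uses the memory restriction only at the boundaries between rounds. It still holds if the algorithm has arbitrarily many qubits inside each round.

Three questions remain. First, the characterization requires $S\ge C\log n$, because of the counters in Lemma 3.1 and the size of the hidden states. Second, it concerns constant success probability, and we do not claim that the factor $\log(1/\delta)$ in Theorem 3.3 is optimal. Third, the hard inputs have a known function $X$ and an unknown distribution $\mathbb P$. We have not proved the same lower bound when $\mathbb P$ is uniform and only $X$ is unknown. In that setting the algorithm can revisit a chosen sample point, and Lemma 4.1 has no direct analogue.
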